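\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\va}{\varphi}
\newcommand{\Cm}{C\{\mu\}}
\numberwithin{equation}{section}

\begin{document}

\noindent{\bf\Large Approximate controllability of the heat equation with
anisotropic, space dependent memory: the quasi-analytic threshold}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf\underline{Abstract}}

\noindent
We study the Coleman--Gurtin equation in a bounded Lipschitz region of $\R^d$,
$d\ge1$, when the conductivity and the memory kernel are matrices which depend on
time and space. We prove approximate controllability in any time, from any open
subregion or open part of the boundary, if the coefficients are analytic in the
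space variable near the closed region or, more generally, belong to a regular
quasi-analytic Denjoy--Carleman class. No smoothness in time is needed: the
instantaneous coefficients have bounds uniform in time, and the kernel has bounds
integrable in the time lag. In particular, every homogeneous anisotropic conductor
with an integrable kernel is approximately controllable. The proof rests on a
Holmgren theorem for parabolic systems with memory in which the initial datum is
unknown. The condition on the class is exact. In every regular class which is not
quasi-analytic we construct a small smooth kernel for which a nonzero solution
stays in a given ball for all times, so that no controls outside the ball give
approximate controllability.

\bigskip
\noindent{\bf\underline{Keywords}}
Heat equation with memory, anisotropic media, approximate controllability, unique
continuation, quasi-analytic classes

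\section{Introduction}

The subject of this paper is the linear Coleman--Gurtin model \cite{CG} of a heat
conductor which may be anisotropic, nonhomogeneous and ageing:
\begin{equation}\label{eq}
\begin{split}
\theta'={}&\dv\Big[K(t,x)\nabla\theta(t)+\int_0^tM(t,s,x)\nabla\theta(s)\,ds\Big]\\
&+a(t,x)\theta(t)+\int_0^tb(t,s,x)\theta(s)\,ds+\chi_\omega(x)u(t,x).
\end{split}
\end{equation}
Here $0<t<T$, and $x$ belongs to a bounded region (connected open set)
$\Omega\subset\R^d$ with Lipschitz boundary. The initial and boundary conditions are
\begin{equation}\label{bc}
\theta(0)=\xi,\qquad \theta=f\ \text{ on }\Gamma,\qquad
\theta=0\ \text{ on }\partial\Omega\setminus\Gamma .
\end{equation}
The sets $\omega\subset\Omega$ and $\Gamma\subset\partial\Omega$ are nonempty and
(relatively) open. The $d\times d$ matrices $K$, $M$ and the scalars $a$, $b$ are
real and measurable. We always assume that $K$ and $a$ are bounded and that
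\begin{equation}\label{basic}
K\zeta\cdot\zeta\ge c_0|\zeta|^2\quad(\zeta\in\R^d),\qquad
|M(t,s,x)|+|b(t,s,x)|\le k(t-s),
\end{equation}
with $c_0>0$ and $k\in L^1(0,T)$. No sign or symmetry is required of $M$.

\medskip
{\bf\underline{Definition}.}
A target is \emph{reachable} in time $T$ under the distributed control if it equals
$\theta(T)$ for $\xi=0$, $f=0$ and some $u\in L^2((0,T)\times\omega)$. It is
reachable under the boundary control if it equals $\theta(T)$ for $\xi=0$, $u=0$
and some $f\in C_c^\infty((0,T)\times\R^d)$ which vanishes near
$\partial\Omega\setminus\Gamma$. The system is \emph{approximately controllable},
under either control, if the corresponding reachable targets are dense in
$L^2(\Omega)$.

\medskip
Halanay and Pandolfi \cite{HP} proved approximate controllability when $K=I$, $a$
is constant, $b=0$ and $M=M(t-s)I$ is a scalar kernel of class $C^1$. We ask how
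the material may depend on position and direction if this property is to hold for
arbitrary dependence on time. The answer is expressed in the following scale.

\medskip
{\bf\underline{Definition}.}
Let $1=\mu_0\le\mu_1\le\dots$ satisfy $\mu_{n+1}^{n+1}\le C^{n+1}\mu_n^n$ for some
$C$. A measurable function $c(t,x)$ is \emph{of class $\Cm$} in an open set
$U\subset\R^d$ if it is smooth in $x$ and each compact subset of $U$ has a constant
$C$ such that, on this subset and for all $t$,
\begin{equation}\label{class}
|\partial_x^\alpha c|\le C^{n+1}\,n!\,\mu_n^n,\qquad n=|\alpha|\ge0 .
\end{equation}
For a kernel $c(t,s,x)$ the right side is multiplied by $k(t-s)$, with
$k\in L^1(0,T)$. We call these classes the \emph{regular Denjoy--Carleman classes}.

\medskip
By the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{H1}, $\Cm$ is quasi-analytic
if and only if
\begin{equation}\label{QA}
\sum_{n\ge1}\frac1{n\mu_n}=\infty,\qquad\text{equivalently}\qquad
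\sum_{j\ge0}\frac1{\mu_{2^j}}=\infty .
\end{equation}
The analytic class is given by $\mu_n=1$. The sequence $\mu_n=\log^p(e+n)$, $p>0$,
satisfies \eqref{QA} exactly when $p\le1$. The Gevrey classes of order larger than
one do not satisfy it.

Our first main result is:

\begin{thm}\label{T:control}
Assume \eqref{QA}. Let $K$, $M$, $a$, $b$ satisfy \eqref{basic} and be of class
$\Cm$ in a neighborhood of $\overline\Omega$. Then, whatever $T>0$, $\omega$ and
$\Gamma$, system \eqref{eq}--\eqref{bc} is approximately controllable in time $T$,
both under the distributed and under the boundary control.
\end{thm}

If the coefficients do not depend on $x$, then \eqref{basic} is the only
hypothesis. So every homogeneous anisotropic conductor is covered, even when its
kernel is weakly singular, discontinuous or not of convolution type.
Section~\ref{S:ac} also treats composite materials, generic rough coefficients and
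viscoelastic fluids. All these results follow from a unique continuation theorem in
which no initial or boundary condition is imposed.

\begin{thm}\label{T:uc}
Assume \eqref{QA}. Let $U\subset\R^d$ be a region and let
\[
P(t)=\sum_{|\alpha|\le2}p_\alpha(t,x)\partial^\alpha,\qquad
Q(t,s)=\sum_{|\alpha|\le2}q_\alpha(t,s,x)\partial^\alpha ,
\]
where $p_\alpha$, $q_\alpha$ are real square matrices of class $\Cm$ in $U$ and,
for some $c_0>0$ and all real vectors $\zeta$, $y$,
\begin{equation}\label{ell}
\sum_{|\alpha|=2}\zeta^\alpha p_\alpha(t,x)y\cdot y\ge c_0|\zeta|^2|y|^2 .
\end{equation}
Let the vector function $w\in C([0,T];L^2_{\rm loc}(U))$ solve
\begin{equation}\label{sys}
w'=P(t)w(t)+\int_0^tQ(t,s)w(s)\,ds\qquad\text{in }(0,T)\times U
\end{equation}
in one of the following senses:
\begin{itemize}
\item[\rm(i)] in the sense of distributions;
\item[\rm(ii)] $w$ has $d$ components, $\dv w=0$, and \eqref{sys} holds against
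divergence free test fields.
\end{itemize}
If $w=0$ in $(0,T)\times\omega$ for a nonempty open set $\omega\subset U$, then
$w=0$ in $[0,T]\times U$.
\end{thm}

Note that $w$ is assumed to vanish in $\omega$ from the instant at which the memory
starts. Accordingly, the controls in Theorem~\ref{T:control} may act arbitrarily
close to the final time.

Without memory, smooth coefficients are more than enough for unique continuation
of a scalar parabolic equation. With memory, condition \eqref{QA} cannot be
weakened at all:

\begin{thm}\label{T:lack}
Assume that \eqref{QA} fails. Let $B$ be a ball with $\overline B\subset\Omega$, and
let $M_0\in C^1([0,\infty))$ be real, with exponentially bounded derivative. There
exist a Lipschitz function $\eta\ne0$ supported in $B$ and a real function
$M_1\in C^\infty([0,\infty)\times\R^d)$, which vanishes for $x\notin B$ and is of
class $\Cm$ on bounded time intervals, such that the system
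\begin{equation}\label{bad}
\theta'=\dv\Big[\nabla\theta+\int_0^t\big(M_0(t-s)+M_1(t-s,x)\big)
\nabla\theta(s)\,ds\Big]+\chi_\omega u
\end{equation}
has the following properties:
\begin{itemize}
\item the solution with $\xi=\eta$, $u=0$, $f=0$ vanishes outside $B$ for all $t>0$;
\item for every $T$, every $\Gamma$ and every $\omega$ disjoint from $B$, all the
reachable targets are orthogonal to $\eta$.
\end{itemize}
Given $T_0$ and $i$, the norm of $M_1$ in $C^i([0,T_0]\times\R^d)$ can be made
arbitrarily small.
\end{thm}

{\bf\underline{Remark}.}
Let the control act on the boundary, or on a set $\omega$ which is not dense in
$\Omega$. Theorems~\ref{T:control} and~\ref{T:lack} show that \emph{all systems
\eqref{eq} of class $\Cm$ are approximately controllable if and only if $\Cm$ is
quasi-analytic.} This characterizes the classes, not the individual kernels. With
$M_0(t)=e^{-t}$, the kernel in \eqref{bad} can be taken positive, decreasing and
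convex in $t$ on any given bounded interval.

\subsection{Earlier work and the goals of this paper}

Barbu and Iannelli \cite{BI} proved approximate controllability for a class of
completely monotone kernels. The result was extended to all $C^1$ kernels in
\cite{HP}, and to equations of fractional type in \cite{P2}. See \cite{ZG} for
memory of order zero, \cite{DF} for Jeffreys fluids with an exponential kernel, and
\cite{P1} for a survey. In these results the memory is a scalar convolution which
does not depend on $x$, so that one basis of eigenfunctions diagonalizes the whole
equation. In \cite{HP} this structure is used to transform the control problem into
that of the heat equation. It is lost already for a homogeneous material in which
$M(t)$ is not proportional to $K$.

Controllability to zero fails in general \cite{GI,HP}, so
Theorem~\ref{T:control} cannot be improved in that direction. Souza and Vanlaere
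\cite{SV} have recently extended this negative result to memory of order zero with
a smooth kernel depending on $(t,s,x)$, under nondegeneracy conditions at the final
time. They point out that, apart from kernels which vanish very fast at that time,
the earlier literature leaves open both space dependent kernels and kernels
$M(t,s)$.

\emph{The first goal} of this paper is to prove approximate controllability for
such kernels, with the memory in the principal part. The usual proofs of unique
continuation meet two obstacles. The solutions are not analytic in $x$, because the
memory retains the singularities of the initial datum \cite{HP,WZZ,SV}. Moreover,
the equation cannot be localized away from $t=0$, where the datum is unknown.

We argue as follows. After multiplication by $e^{-\tau x_d}$, and on frequencies
much smaller than $\tau$, the equation is close to $v'=\tau^2p_*v$ with $p_*$
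positive. This can be integrated \emph{backward} from $T$, so the initial datum
never enters. The memory acts \emph{forward}, but it is made small by a time weight
of order $\tau$, which is negligible with respect to $\tau^2$. The resulting gain
on low frequencies is accumulated over the scales $\tau=2^j$, and the total gain is
a multiple of the second series in \eqref{QA}.

The convexification is Holmgren's, and the use of finitely many derivatives with
cutoffs depending on their number follows the proof of \cite[Theorem 8.6.1]{H1}.
For differential operators without memory, quasi-analytic forms of Holmgren's
theorem come from the work of H\"ormander \cite{H2} and F\"urd\"os \cite{F}. They
rely on microlocal regularity of the solutions, which is not available here.

\emph{The second goal} is to show that \eqref{QA} is the exact condition. As in the
classical counterexamples of Pli\'s \cite{Pl}, we use infinitely many thin layers
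with increasing frequencies. Here the layers are placed in the initial datum, and
the kernel is constructed through its Laplace transform.

\section{Definition of the solutions and duality}\label{S:sol}

Write \eqref{eq} as $\mathcal E\theta=\chi_\omega u$, and let
\[
W=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subset C([0,T];L^2(\Omega)).
\]
For $\xi\in L^2(\Omega)$ and $F\in L^2(0,T;H^{-1}(\Omega))$, the problem
$\mathcal E\theta=F$, $\theta(0)=\xi$ has a unique solution in $W$. This is
classical when $M=b=0$, see \cite[Chapter 3]{LM}. If the norms are weighted by
$e^{-pt}$, the energy estimate bounds the memoryless solution operator from
$L^2(H^{-1})$ to $L^2(H^1_0)$ uniformly for large $p$. By Young's inequality, the
memory terms act in the opposite direction with norm at most
$C\int_0^Tk(t)e^{-pt}dt$, which tends to zero as $p\to\infty$. So the contraction
principle applies.

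The same argument shows that the solution depends continuously on the coefficients
in the uniform norm. For \eqref{bad}, with an exponentially bounded kernel, it works
on $(0,\infty)$ and shows that $\theta$ has an $H^1_0$-valued Laplace transform for
large $p$.

\medskip
{\bf\underline{Definition}.}
The solution of \eqref{eq}--\eqref{bc} is the unique $\theta\in f+W$ such that
$\mathcal E\theta=\chi_\omega u$ and $\theta(0)=\xi$.

\medskip
Given $\eta\in L^2(\Omega)$, let $z\in W$ be the solution, with $z(T)=\eta$, of
\begin{equation}\label{adj}
\begin{split}
-z'={}&\dv\Big[K(t)^{\top}\nabla z(t)+\int_t^TM(s,t)^{\top}\nabla z(s)\,ds\Big]\\
&+a(t)z(t)+\int_t^Tb(s,t)z(s)\,ds .
\end{split}
\end{equation}
The function $w(t)=z(T-t)$ solves the uncontrolled equation \eqref{eq} with the
coefficients $K(T-t)^\top$, $M(T-s,T-t)^\top$, $a(T-t)$ and $b(T-s,T-t)$. These
inherit the bounds \eqref{basic} and \eqref{class}.

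Let $\langle\cdot,\cdot\rangle$ be the duality between $L^2(H^{-1})$ and
$L^2(H^1_0)$. Integration by parts in $t$ and Fubini's theorem give
$\langle\mathcal E\vartheta,z\rangle=\int_\Omega\vartheta(T)\eta\,dx$ for all
$\vartheta\in W$ with $\vartheta(0)=0$. Taking $\vartheta=\theta-f$ we get, when
$\xi=0$,
\begin{equation}\label{dual}
\int_\Omega\theta(T)\eta\,dx=\int_0^T\!\!\int_\omega uz\,dx\,dt
-\langle\mathcal Ef,z\rangle .
\end{equation}

\section{Unique continuation: the proof of Theorem~\ref{T:uc}}

The facts on $\Cm$ and on cutoff functions which we use are collected in the
appendix. We write $x=(x',x_d)$; the variable $x'$ is absent if $d=1$.

\subsection{Localization}

Let $O$ be the largest open subset of $U$ in which $w(t)$ vanishes for every $t$.
It is not empty. Suppose that $O\ne U$. Since $U$ is connected, some open ball
contained in $O$ has a boundary point in $U\setminus O$. After a rigid motion this
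point is the origin and, near it, $w=0$ for $x_d<-c|x'|^2$, with some $c>0$.

We take $x_d+(c+1)|x'|^2$ as the new variable $x_d$, and treat the components of
$w$ as scalars. This change preserves the Lebesgue measure, the class $\Cm$ and,
near $0$, condition \eqref{ell} with a new constant $c_0$. The old partial
derivatives become
\[
D_d=\partial_d,\qquad D_i=\partial_i+2(c+1)x_i\partial_d\quad(i<d).
\]
Near the origin, $w$ is now supported in $\{x_d\ge|x'|^2\}$. We shall prove that it
vanishes near the origin for all $t$, which is a contradiction.

Let $r_0,\delta\in(0,1)$ be small numbers, to be fixed in Lemma~\ref{L:step}, and
let $B_0=\{|x|\le r_0\}$. Take $\chi\in C_c^\infty(\{|x|<r_0/2\})$ equal to $1$ for
$|x|\le r_0/4$, and $h>0$ such that
$\{|x'|^2\le x_d\le h\}\subset\{|x|<r_0/4\}$. Then
\begin{equation}\label{supp}
x_d\ge0\ \text{ on }\operatorname{supp}(\chi w),\qquad
x_d\ge h\ \text{ on }\operatorname{supp}w\cap\operatorname{supp}\nabla\chi .
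\end{equation}
We normalize $w$ so that $\|\chi w(t)\|_{L^1}\le1$ for all $t$. Fix $\gamma\ge1$
and put
\[
\beta(t)=h\,(t/T)^\gamma,\qquad \rho(t,x)=x_d+\beta(t),\qquad
v_\tau=e^{-\tau\rho}\chi w .
\]
Note that $\beta(T)=h$ and $\beta(t)-\beta(s)\ge\beta(t-s)$ for $s\le t$. In this
section the constants $C$ do not depend on $\tau$, nor on the indices $n$, $j$,
$\nu$ introduced below.

\subsection{An estimate for the low frequencies}

Let $\tau\ge1$ and let the integer $n\ge1$ satisfy
\begin{equation}\label{nt}
n\mu_n\le\delta^2\tau .
\end{equation}
Put $r=n/(\delta\tau)$, so that $r\mu_n\le\delta$. For $0\le j\le n$ and complex
scalar functions $\va\in C^\infty(B_0)$ we define
\[
\|\va\|_j=\sum_{|\alpha|\le j}\frac{r^{|\alpha|}}{\alpha!}
\sup_{B_0}|\partial^\alpha\va|,\qquad
V_j=\sup_{0\le t\le T}\ \sup_{\|\va\|_j\le1}\Big|\int v_\tau(t)\va\,dx\Big| .
\]
Thus $1\ge V_0\ge V_1\ge\dots\ge V_n$. The norms $\|\cdot\|_j$ are
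submultiplicative, by the Leibniz rule. Since $j/r\le\delta\tau$, we have
\begin{equation}\label{der}
\|\partial_i\va\|_{j-1}\le\delta\tau\|\va\|_j,\qquad
\sup_{B_0}|\partial^\alpha\va|\le\tau^{|\alpha|}\|\va\|_j\quad(|\alpha|\le j).
\end{equation}
If $g(t,x)$ is of class $\Cm$ and $\delta$ is small, then \eqref{class} and
$r\mu_n\le\delta$ give
\begin{equation}\label{coef}
\|g(t,\cdot)\|_j\le C_0,\qquad \|g(t,\cdot)-g(t,0)\|_j\le C_0(r_0+\delta).
\end{equation}
For a kernel there is an additional factor $k(t-s)$. We reserve the letter $C_0$
for constants which are also independent of $r_0$, $\delta$, $\chi$ and $\gamma$.

\begin{lem}\label{L:step}
The numbers $r_0$ and $\delta$ can be chosen, independently of $\gamma$, so that
for all sufficiently large $\tau$ and all $n$ satisfying \eqref{nt},
\begin{equation}\label{step}
V_j\le e^{-3}V_{j-3}+Ce^{-h\tau},\qquad 3\le j\le n .
\end{equation}
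\end{lem}

\begin{proof}
Let $\|\va\|_j\le1$, $\psi=\chi e^{-\tau\rho}\va$, and
$y(t)=\int v_\tau\va\,dx=\int w\psi\,dx$. We call \emph{remainder} a function of
$t$ which is bounded almost everywhere by
\[
\big[C_0(r_0+\delta)+o(1)\big]V_{j-3}+Ce^{-h\tau},
\]
where $o(1)\to0$ as $\tau\to\infty$, uniformly in $t$, $\va$, $j$, $n$. It is
enough to prove that $y$ is a remainder. We then choose
$C_0(r_0+\delta)<e^{-3}$ and take the supremum over $t$ and $\va$.

\emph{Case} (i). The function $y$ is absolutely continuous and
\begin{align*}
y'={}&-\tau\beta'y+\sum_{|\alpha|\le2}(-1)^{|\alpha|}
\int\partial^\alpha\big(\psi(t)p_\alpha(t)\big)\,w(t)\,dx\\
&+\sum_{|\alpha|\le2}(-1)^{|\alpha|}
\int_0^t\!\!\int\partial^\alpha\big(\psi(t)q_\alpha(t,s)\big)\,w(s)\,dx\,ds .
\end{align*}
We divide by $\tau^2$ and expand the derivatives. The term $\tau^{-1}\beta'y$ is a
remainder. The terms which contain a derivative of $\chi$ are $O(e^{-h\tau})$, by
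\eqref{supp} and \eqref{der}. We now consider the other terms.

Let $p_*$ be the coefficient of $\partial_d^2$ in $P$. In the first sum, the term
with two derivatives on the exponential is $\int\va\,p_*v_\tau\,dx$. By
\eqref{coef} it differs from $p_*(t,0)y$ by a remainder. Every other term of this
sum has the form
\[
\tau^{-i}\int(\partial^{\alpha}\va)\,g\,v_\tau\,dx,\qquad
\max(1,|\alpha|)\le i\le2,
\]
with $g$ of class $\Cm$. By \eqref{der} and \eqref{coef} it is bounded by
$C_0(\delta+1/\tau)V_{j-3}$.

In the second sum we use
$e^{-\tau\rho(t)}\chi w(s)=e^{-\tau(\beta(t)-\beta(s))}v_\tau(s)$. Its terms are
therefore bounded by
\[
C_0V_{j-3}\int_0^Tk(s)e^{-\tau\beta(s)}ds=o(1)V_{j-3}.
\]
We have shown that
\begin{equation}\label{ode}
y'=\tau^2\big(p_*(t,0)y+\mathcal R(t)\big),
\end{equation}
where $\mathcal R$ is a remainder. By \eqref{ell},
$|y|'\ge\tau^2(c_0|y|-|\mathcal R|)$. We integrate backward from $T$ and obtain
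$|y(t)|\le|y(T)|+c_0^{-1}\|\mathcal R\|_\infty$. Since $|y(T)|\le e^{-h\tau}$, the
function $y$ is a remainder.

\emph{Case} (ii). We have $\tau^{-1}D_d\psi=-\psi+\dots$ and, for $i<d$,
$\tau^{-1}D_i\psi=0+\dots$. The dots stand for terms which contain a derivative of
$\chi$ and for terms $\chi e^{-\tau\rho}\tilde\va$ with
$\|\tilde\va\|_{j-1}\le C_0(r_0+\delta)$. So the identity
$\sum_i\int w_iD_i\psi\,dx=0$ shows that the last component $y_d$ is a remainder.

For $i<d$ we use the test field
\[
\Psi_i=\tau^{-1}\big((D_i\psi)\mathbf e_d-(D_d\psi)\mathbf e_i\big)
=\psi\,\mathbf e_i+\dots,
\]
which is divergence free in the original variables. Let
$\tilde y_i=\int w\cdot\Psi_i\,dx$. Then $\tilde y_i-y_i$ is a remainder and
$|\tilde y_i(T)|\le Ce^{-h\tau}$. The expansion of case (i) puts at most two
derivatives on $\tilde\va$. It shows that
$\tau^{-2}\tilde y_i'-(p_*(t,0)y)_i$ is a remainder. Hence
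$(\tilde y_1,\dots,\tilde y_{d-1})$ solves an equation \eqref{ode} whose matrix is
the upper left block of $p_*(t,0)$. This block is positive too, and we conclude as
before.
\end{proof}

From now on $r_0$, $\delta$, $\chi$ and $h$ are fixed. Let $\hat v_\tau(t,\zeta)$
be the Fourier transform in $x$, and let $|\cdot|_1$ be the $\ell^1$ norm. For real
$\nu\ge0$ we put
\[
[\zeta]=|\zeta_d|+\frac6\delta|\zeta'|_1,\qquad
N(\tau,\nu)=\sup_{t,\zeta}\ |\hat v_\tau(t,\zeta)|
\Big(1+\frac{[\zeta]}\tau\Big)^{-\nu}.
\]
Then $N\le1$, and $N$ is nonincreasing in $\nu$.

\begin{lem}\label{L:low}
There exists $C_1\ge1$ with the following property. If $\tau$ is large, $\nu\ge0$,
the integer $n\ge0$ satisfies \eqref{nt} and $|\zeta|_1\le\delta\tau/2$, then
\[
|\hat v_\tau(t,\zeta)|\le C_1^{\nu+1}\tau^de^{-n/2}
\max\big\{N(\tau,\nu),\,e^{n-h\tau}\big\}.
\]
\end{lem}

\begin{proof}
Let $n'=\lceil\nu\rceil+d+1$. We have $[\zeta]\le3\tau$, hence
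$|\hat v_\tau(t,\zeta)|\le4^\nu N(\tau,\nu)$. This settles the case $n<n'$.

Let $n\ge n'$. Iterating \eqref{step} we get
\begin{equation}\label{iter}
V_n\le e^{n'+2-n}V_{n'}+Ce^{-h\tau}.
\end{equation}
To estimate $V_{n'}$, take a cutoff $\chi_1$ supported in $B_0$, equal to $1$ for
$|x|\le r_0/2$, with $|\partial^\alpha\chi_1|\le(Cn')^{|\alpha|}$ for
$|\alpha|\le n'$. Let $\|\va\|_{n'}\le1$. Since $n'\le\tau$, \eqref{der} gives
$|\partial^\alpha(\chi_1\va)|\le(C\tau)^{|\alpha|}$ for $|\alpha|\le n'$. So the
Fourier transform of $\chi_1\va$ is bounded on $\R^d$ by
$C^{n'}(1+[\,\cdot\,]/\tau)^{-n'}$. Parseval's formula, applied to
$\int v_\tau\va=\int v_\tau\chi_1\va$, yields
\begin{equation}\label{pars}
V_{n'}\le C^{\nu+1}\tau^dN(\tau,\nu).
\end{equation}
Finally, $\|e^{-i\zeta\cdot x}\|_n\le e^{r|\zeta|_1}\le e^{n/2}$, and therefore
$|\hat v_\tau(t,\zeta)|\le e^{n/2}V_n$. The lemma follows from \eqref{iter} and
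\eqref{pars}.
\end{proof}

\subsection{Comparison of two consecutive scales}

For fixed $t$ and $\zeta'$ we introduce the entire function
\begin{equation}\label{F}
F(z)=\int e^{-i\zeta'\cdot x'-z\rho(t,x)}\chi(x)w(t,x)\,dx .
\end{equation}
It satisfies $|F(z)|\le1$ for $\re z\ge0$, and
$|F(\tau+i\zeta_d)|=|\hat v_\tau(t,\zeta)|$.

\begin{lem}\label{L:double}
There exists $\Lambda>0$ with the following property. If $\tau$ is large,
$\nu\ge0$ and $n=\lfloor\Lambda\nu\rfloor$ satisfies \eqref{nt}, then
\[
N(\tau,\nu)^2\le C\tau^d\Big(\frac34\Big)^{2\nu}
\max\big\{N(2\tau,2\nu),\,e^{\Lambda\nu-2h\tau}\big\}.
\]
\end{lem}

\begin{proof}
The function $\log|F|$ is subharmonic and nonpositive in the strip
$0\le\re z\le2\tau$. The Poisson inequality on the middle line gives
\begin{equation}\label{pois}
\log|\hat v_\tau(t,\zeta)|\le\frac12\int_\R
\log|\hat v_{2\tau}(t,\zeta',\zeta_d+\tau s)|\,d\varpi(s),\qquad
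d\varpi=\frac{ds}{2\cosh(\pi s/2)} .
\end{equation}
Here $\varpi$ is a probability measure and $\int|s|\,d\varpi\le8/\pi^2<1$. Every
interval of length $\delta$ in $[-4,4]$ has measure at least
$\varpi_0=\delta/(2\cosh2\pi)$. We put
\[
\Lambda=4\log C_1+\frac{4\log2}{\varpi_0},\qquad
\bar N=2C_1(2\tau)^d\max\big\{N(2\tau,2\nu),\,e^{\Lambda\nu-2h\tau}\big\}.
\]
We combine the definition of $N(2\tau,2\nu)$ with Lemma~\ref{L:low}, applied to
$2\tau$, $2\nu$ and $n$. For every $\zeta\in\R^d$ we obtain
\[
\log|\hat v_{2\tau}(t,\zeta)|\le\log\bar N
+2\nu\log\Big(1+\frac{[\zeta]}{2\tau}\Big)
-\frac{2\nu\log2}{\varpi_0}\,\mathbf 1_{\{|\zeta|_1\le\delta\tau\}} .
\]
We insert this in \eqref{pois} and use Jensen's inequality. With $X=[\zeta]/\tau$,
\[
\log\frac{|\hat v_\tau(t,\zeta)|}{(1+X)^\nu}\le\frac12\log\bar N
+\nu\log\frac{3+X}{2(1+X)}-\frac{\varpi(S)}{\varpi_0}\,\nu\log2 ,
\]
where $S=\{s:\ |\zeta'|_1+|\zeta_d+\tau s|\le\delta\tau\}$.

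If $X\ge3$, then $(3+X)/(2+2X)\le3/4$. If $X\le3$, this quotient is at most $3/2$.
In that case $|\zeta'|_1\le\delta\tau/2$ and $|\zeta_d|\le3\tau$, so $S$ contains
an interval of length $\delta$ in $[-4,4]$ and $\varpi(S)\ge\varpi_0$. In both
cases the right side is at most $\frac12\log\bar N+\nu\log\frac34$.
\end{proof}

\subsection{End of the proof}

Let $0<\sigma\le\delta^2/\Lambda$ and define
\[
\tau_j=2^j,\qquad \nu_j=\frac{\sigma2^j}{\mu_{2^j}},\qquad
L_j=\frac{\log N(\tau_j,\nu_j)}{\tau_j}\le0,\qquad h'=h-\frac{\Lambda\sigma}2 .
\]
The integer $n=\lfloor\Lambda\nu_j\rfloor$ is at most $2^j$, so
$n\mu_n\le\Lambda\sigma2^j\le\delta^2\tau_j$. Moreover $\nu_{j+1}\le2\nu_j$. Hence
Lemma~\ref{L:double} gives, for large $j$,
\[
L_j\le\max\{L_{j+1},-h'\}-\frac{\sigma\log(4/3)}{\mu_{2^j}}+Cj2^{-j}.
\]
The numbers $L_j^*=L_j-C\sum_{i\ge j}i2^{-i}$ satisfy the same inequality without
the last term. If $L_j^*>-h'$ for one large $j$, then by induction
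\[
L_{i+1}^*\ge L_i^*+\frac{\sigma\log(4/3)}{\mu_{2^i}}\qquad\text{for all }i\ge j .
\]
By \eqref{QA} this contradicts $L_i^*\le0$. Therefore
\begin{equation}\label{limsup}
\limsup_{j\to\infty}L_j\le-h' .
\end{equation}

We return to the function \eqref{F}, and take $j$ so large that
$6|\zeta'|_1/\delta\le\tau_j$. On the line $z=\tau_j+i\zeta_d$ we then have
$1+[\zeta]/\tau_j\le\sqrt2\,|1+z/\tau_j|$. So $F(z)(1+z/\tau_j)^{-\nu_j}$ is
bounded by $2^{\nu_j/2}N(\tau_j,\nu_j)$ on this line, and by $1$ in the half plane
$\re z\ge0$. The three lines theorem and the inequality $\nu_j\le\sigma\tau_j$ give
\[
|F(z)|\le\exp\big(\sigma|z|+(L_j+\sigma)\re z\big),\qquad 0\le\re z\le\tau_j .
\]
We let $j\to\infty$, using \eqref{limsup}, and then $\sigma\to0$. The result is
$|F(z)|\le e^{-h\re z}$ for $\re z\ge0$.

Now $F$ is the Laplace transform, in the variable $\rho$, of the Fourier transform
of $\chi w(t)$ in $x'$. By the Paley--Wiener theorem the latter vanishes for
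$\rho<h$. This holds for all $t$ and $\zeta'$, so
\[
\chi w=0\qquad\text{where}\qquad x_d+h(t/T)^\gamma<h .
\]
Since $\chi$ and $h$ do not depend on $\gamma$, we can let $\gamma\to\infty$. Thus
$w(t)=0$ in $\{|x|<r_0/4,\ x_d<h\}$ for $t<T$, and by continuity for $t=T$. Hence
$0\in O$, a contradiction. Theorem~\ref{T:uc} is proved.\qed

\section{Approximate controllability}\label{S:ac}

\subsection{The proof of Theorem~\ref{T:control}}

Let $\eta$ be orthogonal to the reachable targets and let $z$ solve \eqref{adj}
with $z(T)=\eta$. We must show that $\eta=0$. The class $\Cm$ is stable under
differentiation. So, after reversal of time, \eqref{adj} has the form \eqref{sys}
and Theorem~\ref{T:uc} applies to it.

For the distributed control, \eqref{dual} shows that $z=0$ in $(0,T)\times\omega$.
Hence $z=0$ in $[0,T]\times\Omega$, and $\eta=0$.

For the boundary control, let $B$ be a small ball centered on $\Gamma$, with
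$B\cap\partial\Omega\subset\Gamma$. By \eqref{dual},
$\langle\mathcal Ef,z\rangle=0$ for all $f\in C_c^\infty((0,T)\times B)$. This
means that the extension of $z$ by zero, which belongs to $L^2(0,T;H^1(\R^d))$,
solves \eqref{adj} in $(0,T)\times B$. It vanishes in the nonempty open set
$B\setminus\overline\Omega$. We apply Theorem~\ref{T:uc} first in $B$ and then in
$\Omega$, and again $\eta=0$.\qed

\subsection{Composite materials, generic materials and fluids}

Let $\Omega_1,\dots,\Omega_J$ be disjoint subregions whose union has full measure
in $\Omega$. We call $\Omega_i$ and $\Omega_j$ \emph{adjacent} if some point of
$\Omega\cap\partial\Omega_i\cap\partial\Omega_j$ has a neighborhood which is
contained in $\Omega_i\cup\Omega_j$ up to a null set.

\begin{cor}
Assume \eqref{QA}, and let any two of the $\Omega_i$ be joined by a chain of
adjacent ones. In each $\Omega_i$ let $K$, $M$, $a$, $b$ coincide with coefficients
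which satisfy \eqref{basic} and are of class $\Cm$ near $\overline\Omega_i$. Then
\eqref{eq} is approximately controllable under the distributed control, for every
$T$ and $\omega$.
\end{cor}

\begin{proof}
Let $z$ be as above. The set $\omega$ meets some $\Omega_i$, and $z$ vanishes in
this $\Omega_i$ by Theorem~\ref{T:uc}. Let $\Omega_j$ be adjacent to $\Omega_i$,
and let $B$ be a small ball centered at the point in the definition. Both $z$ and
$\nabla z$ vanish in $B\cap\Omega_i$, so the coefficients in this set do not affect
the weak form of \eqref{adj}. Thus $z$ solves in $B$ the equation with the extended
coefficients of $\Omega_j$. By Theorem~\ref{T:uc} it vanishes in $B$, and then in
$\Omega_j$. We continue along the chains.
\end{proof}

In particular, the corollary applies to such a body made of homogeneous anisotropic
materials, each with its own integrable kernel.

\begin{cor}
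Fix $T$, $\omega$, $\Gamma$, a closed ball $D$ with $\overline\Omega$ in its
interior, and $i\in\{0,1,\dots,\infty\}$. Consider the pairs of matrix functions
$K\in C^i(D)$, $M\in C^i([0,T]\times D)$ with $K$ positive definite. For a dense
$G_\delta$ set of pairs, system \eqref{eq} with the kernel $M(t-s,x)$ and $a=b=0$
is approximately controllable under each of the two controls.
\end{cor}

\begin{proof}
Let $\{\eta_l\}$ be dense in $L^2(\Omega)$. By continuous dependence, the pairs for
which some control of a given type yields $\|\theta(T)-\eta_l\|<1/n$ form an open
set. By Theorem~\ref{T:control}, each of these countably many sets contains the
polynomial pairs, which are dense. We take their intersection.
\end{proof}

Finally, let $d\ge2$ and consider a linear viscoelastic fluid of Jeffreys type:
\begin{equation}\label{fluid}
\theta'+\nabla\pi=\dv\Big[K\,e(\theta)+\int_0^tM(t,s,x)\,e(\theta(s))\,ds\Big]
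+\chi_\omega u,\qquad\dv\theta=0 ,
\end{equation}
with $\theta=0$ on $\partial\Omega$. Here $\theta$ and $u$ are vector fields and
$e(\theta)$ is the symmetric gradient. The coefficients $K$ and $M$ are linear maps
of the space of symmetric matrices, and satisfy \eqref{basic} on this space.

\begin{cor}
Assume \eqref{QA}, and let $K$, $M$ be of class $\Cm$ in $\Omega$. For every $T$
and $\omega$, the targets reachable by \eqref{fluid} are dense in the $L^2$ closure
of the divergence free test fields.
\end{cor}

\begin{proof}
By Korn's inequality, Section~\ref{S:sol} applies in the divergence free spaces.
Condition \eqref{ell} holds, because the symmetric part of $y\otimes\zeta$ has
squared norm at least $|y|^2|\zeta|^2/2$. We repeat the proof of
Theorem~\ref{T:control}, using case (ii) of Theorem~\ref{T:uc}.
\end{proof}

\section{Lack of approximate controllability}

In this section we prove Theorem~\ref{T:lack}. So $\sum_j1/\mu_{2^j}<\infty$, and
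we may take $B=\{|x|<R\}$. We shall construct a radial function $\eta$ and a small
coefficient $m(\kappa,|x|)$ such that $\eta$ is orthogonal, for every value of the
parameter $\kappa$, to a radial solution of
\begin{equation}\label{Y}
\dv\big((1+m)\nabla Y\big)=\kappa^2Y\qquad\text{in }B .
\end{equation}
The kernel $M_1$ will be obtained from $m$ by inverse Laplace transformation. The
parameter ranges in $\Sigma=\{|\kappa|>1,\ |\arg\kappa|<\pi/4\}$. Primes now denote
derivatives in $r=|x|$.

Let $I=[R/4,R]$, and let $\mathcal A$ be the Banach algebra of the functions on $I$
with
\[
\|g\|_{\mathcal A}=\sum_{n\ge0}\frac{\sup_I|g^{(n)}|}{n!\,\mu_n^n}<\infty .
\]
If $g$ is holomorphic and $|g|\le1$ within distance $\varrho$ of $I$, Cauchy's
estimates give
\begin{equation}\label{cauchy}
\|g\|_{\mathcal A}\le\sum_{n\ge0}(\varrho\mu_n)^{-n}.
\end{equation}
The sum is finite because $\mu_n\to\infty$. We fix a real cutoff $\chi$, supported
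in the interior of $I$ and equal to $1$ on $[R/2,3R/4]$, with
$\chi,\chi',\chi''\in\mathcal A$ (see the appendix).

Put $\mathcal L\Phi=(\Phi'+\frac{d-1}r\Phi)'$. The equation
$\mathcal L\Phi=\kappa^2\Phi$ has the odd entire solution
\[
\Phi_0(z)=\kappa^{(d-1)/2}(\kappa z)^{1-d/2}\,\mathrm I_{d/2}(\kappa z),
\]
where $\mathrm I_{d/2}$ is the modified Bessel function. This function has no zeros
off the imaginary axis, and $\mathrm I_{d/2}(w)\sim e^w/\sqrt{2\pi w}$ as
$w\to\infty$ in $|\arg w|\le\pi/3$, see \cite{W}. Hence
\begin{equation}\label{phi0}
C^{-1}\le|e^{-\kappa z}\Phi_0(z)|\le C\qquad
\text{for }\kappa\in\Sigma,\ \operatorname{dist}(z,I)\le R/20 .
\end{equation}
In particular $\|\Phi_0'/\Phi_0\|_{\mathcal A}\le C|\kappa|$.

\subsection{The initial datum}

Let $H\ge\mu_1$ be a large constant, to be fixed in Lemma~\ref{L:Z}, and put
\[
\ell_j=H\max_{n\ge1}\frac{\min(1,n2^{-j})}{\mu_n},\qquad
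\lambda_j=\frac{2^j}{\ell_j},\qquad X_j=2^j+|\kappa|\ell_j .
\]
Then $\ell_j/2\le\ell_{j+1}\le\ell_j$ and
\[
2^{-j}\le\ell_j\le2H\sum_{i=0}^j\frac{2^{i-j}}{\mu_{2^i}} .
\]
The upper bound shows that $\sum\ell_j<\infty$. The lower bound gives
\begin{equation}\label{poly}
1/\ell_j\le X_j,\qquad \lambda_j\le X_j^2,\qquad 4|\kappa|\le X_j^2 .
\end{equation}

We use only the indices $j\ge j_0$, where $j_0$ is large and is chosen after $H$.
No constant below depends on $j$, $j_0$ or $\kappa$. The constants
$c_1,c_2,\dots$ and $\delta$ are positive and do not depend on $H$ either.

Let $r_{j_0}=R/2+2\ell_{j_0}$ and $r_{j+1}=r_j+5\ell_j$. The intervals
$I_j=[r_j-2\ell_j,r_j+2\ell_j]$ are disjoint, and they lie in $[R/2,3R/4]$ if $j_0$
is large. Let $C_*$ be the constant of \eqref{ehr} in dimension one, and put
$n_j=\lfloor2^je^{-2}/(C_*+1)\rfloor$. Take a cutoff $0\le\psi_j\le1$, supported in
$I_j$ and equal to $1$ for $|r-r_j|\le\ell_j$, with
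$|\psi_j^{(i)}|\le(C_*n_j/\ell_j)^i$ for $i\le n_j$. We define
\begin{equation}\label{eta}
g_j(r)=\psi_j(r)\cos\lambda_j(r-r_j),\qquad g=\sum_{j\ge j_0}g_j,\qquad
\eta(x)=\int_{|x|}^Rg(r)r^{1-d}dr .
\end{equation}
Since $|g|\le1$ and $g\ne0$, the function $\eta$ is Lipschitz, nonzero and
supported in $B$.

\begin{lem}\label{L:A}
The numbers $A_j=\int g_j\Phi_0\,dr$ satisfy
\[
|A_j|\le C\exp\big((r_j+3\ell_j)\re\kappa-c_1X_j\big).
\]
\end{lem}

\begin{proof}
By \eqref{phi0}, $|A_j|\le C\exp((r_j+2\ell_j)\re\kappa)$. Since
$\re\kappa\ge|\kappa|/\sqrt2$, this is enough when $|\kappa|\ell_j\ge n_j$.

Let $|\kappa|\ell_j<n_j$, so that $X_j\le2^{j+1}$. Cauchy's estimates on discs of
radius $\ell_j$ give $|\Phi_0^{(i)}(r)|\le Ce^{n_j}(n_j/\ell_j)^ie^{r\re\kappa}$
for $r\in I_j$ and $i\le n_j$. We integrate the cosine by parts $n_j$ times. The
first bound is then multiplied by
\[
\Big(\frac{e(C_*+1)n_j}{\lambda_j\ell_j}\Big)^{n_j}\le e^{-n_j},
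\]
which proves the lemma.
\end{proof}

\subsection{The perturbation}

We modify $\Phi_0$ so that the layer $j+1$ cancels the contribution $A_j$ of the
layer $j$. Let
\[
\alpha_j=\frac{\kappa+\lambda_j}{\ell_j},\qquad
G_j(z)=e^{-\alpha_j(z-r_j)^2}\cos\lambda_j(z-r_j),\qquad E_j=\int gG_j\,dr .
\]
We have $|\arg\alpha_j|\le\pi/4$ and $\ell_j^2\re\alpha_j\ge2^j$. Also
$g(r)=\cos\lambda_j(r-r_j)$ for $|r-r_j|\le\ell_j$, and $|g|\le1$ elsewhere.
Therefore
\[
E_j=\frac12\sqrt{\frac\pi{\alpha_j}}
\Big(1+e^{-\lambda_j^2/\alpha_j}+O\big(e^{-2^j}\big)\Big).
\]
The function $|1+e^{-w}|$ has a positive lower bound in $|\arg w|\le\pi/4$. So
$|E_j|\ge c_2|\alpha_j|^{-1/2}$ if $j_0$ is large, and we can define
\[
Z_j=-\frac{A_j\,G_{j+1}}{E_{j+1}\,\Phi_0},\qquad Z=\chi\sum_{j\ge j_0}Z_j,\qquad
\Phi=\Phi_0(1+Z),
\]
with $Z=0$ outside $I$.

\begin{lem}\label{L:Z}
If $H$ is large enough, the series converges in $\mathcal A$, uniformly in
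$\kappa\in\Sigma$, and
\[
\|Z\|_{\mathcal A}+\|Z'\|_{\mathcal A}+\|Z''\|_{\mathcal A}
\le\varepsilon(j_0)\,e^{-c_4\sqrt{|\kappa|}},
\]
where $\varepsilon(j_0)\to0$ as $j_0\to\infty$.
\end{lem}

\begin{proof}
Put $\delta=\min(1,c_1/16)$. Let $z=r_{j+1}+y+is$ be within distance
$\delta\ell_{j+1}$ of $I$, so that $|s|\le\delta\ell_{j+1}$. We have
\[
\re\big(\alpha_{j+1}(y+is)^2\big)\ge\Big(\frac{y^2}2-3s^2\Big)\re\alpha_{j+1},
\qquad y+\frac{y^2}{2\ell_{j+1}}\ge-\frac{\ell_{j+1}}2 .
\]
The cosine in $G_{j+1}$ is bounded by $e^{\lambda_{j+1}|s|}$, and
$\re\alpha_{j+1}\ge\re\kappa/\ell_{j+1}$. Together with \eqref{phi0}, these
inequalities give
\begin{align*}
\Big|\frac{G_{j+1}(z)}{\Phi_0(z)}\Big|
&\le C\exp\Big(-\big(r_{j+1}-\tfrac12\ell_{j+1}\big)\re\kappa
+(3\delta^2+\delta)X_{j+1}\Big)\\
&\le C\exp\big(-(r_j+4\ell_j)\re\kappa+8\delta X_j\big).
\end{align*}
By Lemma~\ref{L:A}, $|Z_j(z)|\le C|\alpha_{j+1}|^{1/2}e^{-c_1X_j/2}$. Using
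\eqref{poly} and Cauchy's estimates we obtain
\[
|Z_j|+|Z_j'|+|Z_j''|\le Ce^{-c_3X_j}
\]
within distance $\varrho=\delta\ell_j/4$ of $I$.

By the definition of $\ell_j$, we have
$\varrho\mu_n\ge\frac{\delta H}4\min(1,n2^{-j})$ for $n\ge1$. We fix $H$ so that
$4/(\delta H)\le\min(c_3,1)/2$. Since $n^n\ge n!$,
\[
\sum_{n\ge0}(\varrho\mu_n)^{-n}\le\exp\Big(\frac{4\cdot2^j}{\delta H}\Big)+2
\le3e^{c_3X_j/2}.
\]
By \eqref{cauchy}, the norms of $Z_j$, $Z_j'$, $Z_j''$ in $\mathcal A$ are at most
$Ce^{-c_3X_j/2}$. Finally, \eqref{poly} gives $X_j\ge2^{j-1}+\sqrt{|\kappa|}$. We
sum over $j\ge j_0$ and use $\chi,\chi',\chi''\in\mathcal A$.
\end{proof}

Since $\chi=1$ on the support of $g$, the definition of $Z_j$ gives
\begin{equation}\label{orth}
\int_0^Rg\,\Phi\,dr=\sum_jA_j-\sum_j\frac{A_j}{E_{j+1}}\int gG_{j+1}\,dr=0 .
\end{equation}
We now define $m(\kappa,r)$ by
\[
\frac1{1+m}=1+\frac{Z''+\big(2\Phi_0'/\Phi_0+(d-1)/r\big)Z'}{\kappa^2(1+Z)} .
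\]
For large $j_0$ the inverses exist in $\mathcal A$, and Lemma~\ref{L:Z} gives
\begin{equation}\label{m}
\|m(\kappa,\cdot)\|_{\mathcal A}\le C\varepsilon(j_0)e^{-c_4\sqrt{|\kappa|}}
\le\frac12 .
\end{equation}
The function $m$ vanishes outside the support of $\chi$. It is holomorphic in
$\kappa\in\Sigma$ and real for real $\kappa$.

The definition of $m$ means that $(1+m)\mathcal L\Phi=\kappa^2\Phi$. Let
$Y=\Phi'+\frac{d-1}r\Phi$, regarded as a radial function in $B$. It is smooth,
because $\Phi=\Phi_0$ near $r=0$. We have $(1+m)Y'=\kappa^2\Phi$, so $Y$ solves
\eqref{Y}. For real $\kappa$ we have $Y(R)>0$, because $\Phi=\Phi_0$ near $r=R$ and
the power series of $\Phi_0$ has nonnegative coefficients. Since
$r^{d-1}Y=(r^{d-1}\Phi)'$, an integration by parts with \eqref{eta} and
\eqref{orth} gives
\begin{equation}\label{orth2}
\int_B\eta\,Y\,dx=0\qquad\text{for all }\kappa\in\Sigma .
\end{equation}

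\subsection{The proof of Theorem~\ref{T:lack}}

From here on, hats denote Laplace transforms in time. The function $p\hat M_0(p)$
is bounded in a right half plane. Hence
\[
\kappa(p)^2:=\frac p{1+\hat M_0(p)}=p+O(1),
\]
and the principal root $\kappa(p)$ belongs to $\Sigma$ for $\re p\ge p_0$, if $p_0$
is large. We put
\[
M_1(t,x)=\frac1{2\pi i}\int_{\re p=p_0}e^{pt}\big(1+\hat M_0(p)\big)\,
m\big(\kappa(p),|x|\big)\,dp .
\]
By \eqref{m}, the function $(1+\hat M_0)m$ decays faster than any power of $|p|$ in
the half plane, in the norm of $\mathcal A$. So $M_1$ is smooth and real, it
vanishes for $t\le0$, and its Laplace transform is $(1+\hat M_0)m$. As a function
of $r$ it satisfies
\[
\|\partial_t^iM_1(t,\cdot)\|_{\mathcal A}\le C_i\,\varepsilon(j_0)\,e^{p_0t},
\qquad i\ge0 .
\]
The map $x\mapsto|x|$ is analytic near the support of $M_1$. Therefore $M_1$ is of
class $\Cm$, and it is as small as stated when $j_0$ is large.

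Let $\theta$ solve \eqref{bad} with $\xi=\eta$, $u=0$, $f=0$. For large real $p$,
its transform $\hat\theta(p)$ is the unique solution in $H^1_0(\Omega)$ of the
coercive problem
\begin{equation}\label{ellp}
\kappa^2v-\dv\big((1+m)\nabla v\big)=\frac\eta{1+\hat M_0(p)} .
\end{equation}
Let $v$ be the solution of \eqref{ellp} in $H^1_0(B)$. It is radial, so its normal
derivative on $\partial B$ is a constant. Green's formula, \eqref{Y} and
\eqref{orth2} give $Y(R)v'(R)=0$, and so $v'(R)=0$. Hence the extension of $v$ by
zero solves \eqref{ellp} in $\Omega$, and it equals $\hat\theta(p)$. By uniqueness
of the Laplace transform, $\theta(t)=0$ outside $B$ for all $t$. This is the first
assertion.

The kernel in \eqref{bad} is scalar and of convolution type, so $z(t)=\theta(T-t)$
solves \eqref{adj} with $z(T)=\eta$. If $\omega\cap B=\emptyset$, the first term on
the right of \eqref{dual} vanishes. In the second term we can multiply $f$ by a
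function of $C_c^\infty(\Omega)$ which equals $1$ near $\overline B$. The product
is a test function for \eqref{adj}, so this term vanishes too. Thus every reachable
target is orthogonal to $\eta$.\qed

\subsection*{Appendix}

\paragraph{The class $\Cm$.}
It is stable under products because $\mu_i^i\mu_j^j\le\mu_{i+j}^{i+j}$. The same
inequality shows that $\mathcal A$ is a Banach algebra. Stability under
differentiation follows from $\mu_{n+1}^{n+1}\le C^{n+1}\mu_n^n$.

Let $\Psi$ be a real analytic map and let $c$ satisfy \eqref{class}. The Taylor
polynomial $T_n$ of $c$ of degree $n$ at $\Psi(y)$ is bounded, uniformly in $n$, on
a complex polydisc of radius $1/(C\mu_n)$. Since $\mu_n\ge1$, the function
$T_n\circ\Psi$ is bounded on a polydisc of radius $1/(C'\mu_n)$ centered at $y$. Its
derivatives of order $n$ at $y$ are those of $c\circ\Psi$. So Cauchy's estimates
give \eqref{class} for $c\circ\Psi$, locally uniformly in $y$.

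\paragraph{Cutoff functions.}
The following constructions are classical, see \cite[Sections 1.3 and 1.4]{H1}. Let
$E$ be compact, $\ell>0$ and $n\ge1$. Convolve the characteristic function of the
$\ell/2$-neighborhood of $E$ with $n$ mollifiers of radius $\ell/(2n)$. The result
$\psi$ satisfies $0\le\psi\le1$, equals $1$ on $E$ and is supported within distance
$\ell$ of $E$. Placing at most one derivative on each mollifier, we get
\[
|\partial^\alpha\psi|\le(C_*n/\ell)^{|\alpha|},\qquad|\alpha|\le n,
\tag{A.1}\label{ehr}
\]
where $C_*$ depends only on the dimension.

Suppose now that \eqref{QA} fails. Convolve the characteristic function of
$[3R/8,7R/8]$ with the normalized characteristic functions of centered intervals of
lengths $a_1,a_2,\dots$. Take $a_{i+2}=4/(i\mu_i)$ for all large $i$, and the
remaining lengths so small that $\sum a_i<R/8$. The result $\chi$ is supported in
the interior of $I$, equals $1$ on $[R/2,3R/4]$ and satisfies
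\[
|\chi^{(n+2)}|\le\frac{2^{n+2}}{a_1\cdots a_{n+2}}\le C\,2^{-n}n!\,\mu_n^n .
\]
Hence $\chi''$, $\chi'$ and $\chi$ belong to $\mathcal A$.

\end{document}
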